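\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}

\title{On the Covariance of Deep Trigonometric Networks: Latent Increment, Bayes' Rule, and Neural Tangent Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer Deep Gaussian Process (DGP) can be represented in weight space by a trigonometric network with a bottleneck. Lu and Shafto showed that the two models have the same closed form covariance in the wide limit, with separate calculations for independent weights, weights conditioned on a latent support, and features drawn from a mixture of Gaussians. We give one short proof of all three cases. The inner layer enters only through the difference of its outputs at the two inputs, which is Gaussian at every width. The outer layer acts as one more noisy observation of this difference, so Bayes' rule gives the covariance as an evidence times the posterior mean of a cosine. No matrix spectrum, determinant, matrix inversion lemma, or chi-squared formula is needed. The convergence is almost sure, with no relation between the two widths. The same argument gives the neural tangent kernel for every bottleneck dimension.
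\end{abstract}

\section{Introduction}

A Deep Gaussian Process (DGP)~\citep{damianou2013} is a prior over functions formed by composing Gaussian Processes (GPs)~\citep{rasmussen2006}. The latent function sits inside the kernel of the next layer, and so the marginal prior is intractable. With two layers its covariance can nevertheless be found exactly~\citep{lu2020}, even when the latent function is conditioned on a set of support points~\citep{lu2021}.

Random Fourier features~\citep{rahimi2007} turn each layer into a network of sine and cosine units, and the DGP into a deep trigonometric network with a bottleneck of dimension $H$~\citep{cutajar2017}. The main result of \citet{lu2022} is that the covariance of this network tends to that of the DGP as the two feature layers widen. For squared exponential (SE) kernels and independent weights the limit is $\{1+2[1-k_{\rm SE}]\}^{-H/2}$. Their proof finds the spectrum of a random matrix whose size grows with the width, and evaluates a Gaussian integral of that size as a determinant. A latent support requires a second, longer calculation with the matrix inversion lemma, and a spectral mixture kernel~\citep{wilson2013} requires a third. In function space, shorter derivations are known that work with the difference of two latent values~\citep{tong2021,pleiss2021}, and we start from their observation.

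In this paper, we prove the whole result from the two Gaussian facts that are already needed to state it: the characteristic function, which gives the kernels, and the conditioning formula, which gives the supported latent function. There are three contributions. (i) Wide limit: the Lipschitz continuity of the cosine identifies the two covariances before either is computed. (ii) Closed form: we read the outer kernel as the likelihood of observing, with noise, that the two latent values agree. One use of Bayes' rule then replaces the three calculations. (iii) Neural tangent kernel (NTK): the same use of Bayes' rule, applied to the outer feature, gives the NTK. The Gaussian facts are classical, and what we offer is the short route through them.

Sec.~\ref{sec:background} defines the two models. Sec.~\ref{sec:shallow} treats the inner layer as a shallow network, and Sec.~\ref{sec:deep} proves the covariance theorem. The NTK is derived in Sec.~\ref{sec:ntk}. We compare the argument with earlier derivations in Sec.~\ref{sec:related} and conclude in Sec.~\ref{sec:conclusion}.

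\section{Background}\label{sec:background}

We first record the two Gaussian facts. If $X\sim\mathcal N(\mu,\sigma^2I)$, the real part of its characteristic function is
\begin{equation}
	\EX\cos(X\cdot{\bf t})=e^{-\sigma^2|{\bf t}|^2/2}\cos(\mu\cdot{\bf t})\:.\label{eq:char}
\end{equation}
If $X,Y$ are jointly Gaussian, $C=\Cov(X,Y)$, and $S=\Cov(Y)$ is invertible, then
\begin{equation}
	X\,|\,\{Y={\bf u}\}\ \sim\ \mathcal N\big(\EX X+CS^{-1}({\bf u}-\EX Y),\ \Cov(X)-CS^{-1}C^T\big)\:,\label{eq:cond}
\end{equation}
because $X-CS^{-1}Y$ is uncorrelated with $Y$ and hence independent of it. Gaussians of zero variance are allowed. Throughout, the inputs ${\bf x,y}\in\mathbb R^D$ and the bottleneck dimension $H$ are fixed.

\subsection{Deep Gaussian process with latent support}

Let $k_{\rm SE}({\bf x,y})=e^{-|{\bf x-y}|^2/2}$. The two-layer DGP is the composition $f_2\circ{\bf f}_1$. To obtain ${\bf f}_1:\mathbb R^D\to\mathbb R^H$, take $H$ independent centered GPs with kernel $k=k_{\rm SE}$ and condition them on the support
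\begin{equation}
	{\bf f}_1({\bf z}_l)+\tau\epsilon_l={\bf u}_l\:,\qquad l=1,\dots,M\:.\label{eq:support}
\end{equation}
Here the $\epsilon_l\sim\mathcal N(0,I_H)$ are independent noises and $\tau\geq0$. We assume that $S=[k({\bf z}_l,{\bf z}_{l'})]+\tau^2I_M$ is invertible, which holds if $\tau>0$ or if the ${\bf z}_l$ are distinct. Put ${\bf U}=({\bf u}_1,\dots,{\bf u}_M)$ and $b_l=k({\bf z}_l,{\bf x})-k({\bf z}_l,{\bf y})$. By Eq.~(\ref{eq:cond}) in each coordinate, the \emph{latent increment} $\Delta={\bf f}_1({\bf x})-{\bf f}_1({\bf y})$ has the law
\begin{equation}
	\Delta\sim\mathcal N({\bf m},\delta^2I_H)\:,\qquad
	{\bf m}={\bf U}S^{-1}{\bf b}\:,\qquad
	\delta^2=2-2k({\bf x,y})-{\bf b}^TS^{-1}{\bf b}\:.\label{eq:increment}
\end{equation}
The zero-mean DGP is the case $M=0$, where ${\bf m}=0$ and $\delta^2=2-2k({\bf x,y})$.

The outer function $f_2$ is an independent centered GP on $\mathbb R^H$ with kernel $\kappa({\bf t-t}')$, where $\kappa({\bf t})=\EX_{\omega\sim p}\cos(\omega\cdot{\bf t})$ and $p=\sum_a\pi_a\mathcal N(\mu_a,\sigma_a^2I_H)$ is a finite mixture. By Eq.~(\ref{eq:char}) this is the spectral mixture kernel,
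\begin{equation}
	\kappa({\bf t})=\sum_a\pi_a\,e^{-\sigma_a^2|{\bf t}|^2/2}\cos(\mu_a\cdot{\bf t})\:,\label{eq:sm}
\end{equation}
and $p=\mathcal N(0,I_H)$ gives the SE kernel. Averaging over $f_2$ first, the covariance of the DGP is
\begin{equation*}
	k_{\rm DGP}({\bf x,y}):=\EX\big[f_2({\bf f}_1({\bf x}))f_2({\bf f}_1({\bf y}))\big]=\EX\kappa(\Delta)\:.
\end{equation*}

\subsection{Random trigonometric networks}

For a feature matrix $\Omega$ with rows $\omega_{1:n}$, let $\Phi(\Omega{\bf t})\in\mathbb R^{2n}$ have the entries $n^{-1/2}\cos(\omega_j\cdot{\bf t})$ and $n^{-1/2}\sin(\omega_j\cdot{\bf t})$. The subtraction formula for the cosine gives
\begin{equation}
	\Phi(\Omega{\bf t})^T\Phi(\Omega{\bf t}')=\frac1n\sum_{j=1}^n\cos[\omega_j\cdot({\bf t-t}')]\:.\label{eq:gram}
\end{equation}
The deep trigonometric network is
\begin{equation}
	f({\bf x})={\bf w}_2\Phi(\Omega_2{\bf h}({\bf x}))\:,\qquad{\bf h}({\bf x})={\bf W}_1\Phi(\Omega_1{\bf x})\:.\label{eq:net}
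\end{equation}
The rows of $\Omega_1$ are the first $n_1$ terms of an iid $\mathcal N(0,I_D)$ sequence. The rows of $\Omega_2$ are the first $n_2$ terms of an independent iid sequence $\omega_1,\omega_2,\ldots\sim p$. Given the features, ${\bf w}_2\in\mathbb R^{1\times2n_2}$ is standard normal and independent of ${\bf W}_1\in\mathbb R^{H\times2n_1}$. The matrix ${\bf W}_1$ is standard normal conditioned on Eq.~(\ref{eq:support}), with ${\bf h}$ in place of ${\bf f}_1$. We write $\EX_{\bf W}$ for the average over both weight layers with the features held fixed.

These priors include those of \citet{lu2022}. For $M=0$ the weights are independent. For $\tau=1$, let $\Phi_Z$ have the columns $\Phi(\Omega_1{\bf z}_l)$. The $i$th row of ${\bf W}_1$ then has density proportional to $\exp(-\frac12|{\bf w}|^2-\frac12|{\bf U}_{i,:}-{\bf w}\Phi_Z|^2)$, which is their correlated prior with precision matrix $I+\Phi_Z\Phi_Z^T$. The choice $\tau=0$ imposes the support exactly.

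\section{Shallow trigonometric network}\label{sec:shallow}

With its features fixed, the inner network ${\bf h}$ is itself a GP, and conditioning its weights on the support is the same as conditioning this GP. Hence the mean and covariance of the weights never have to be computed.

\begin{lemma}\label{lem:inner}
For almost every sequence of inner features and all large $n_1$, the increment ${\bf h(x)-h(y)}$ has a law $\mathcal N(\hat{\bf m},\hat\delta^2I_H)$, and $(\hat{\bf m},\hat\delta)\to({\bf m},\delta)$ as $n_1\to\infty$.
\end{lemma}
\begin{proof}
Before conditioning, the coordinates of ${\bf h}$ are independent centered GPs with kernel $\hat k({\bf x,y})=\Phi(\Omega_1{\bf x})^T\Phi(\Omega_1{\bf y})$, and $\hat k({\bf x,x})=1$. By Eqs.~(\ref{eq:gram}) and (\ref{eq:char}) and the strong law of large numbers, $\hat k\to k_{\rm SE}$ almost surely at the finitely many pairs from $\{{\bf x},{\bf y},{\bf z}_{1:M}\}$. The matrix $S$ formed with $\hat k$ is therefore eventually invertible. Eq.~(\ref{eq:increment}) then applies with $k=\hat k$, and its parameters are continuous in the kernel values.
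\end{proof}

\section{Deep trigonometric network}\label{sec:deep}

\subsection{The outer layer as one more observation}

Up to a constant, the factor $e^{-\sigma^2|\Delta|^2/2}$ in $\kappa(\Delta)$ is the likelihood that a measurement of $\sigma\Delta$ with unit noise returns zero. Multiplying the law of $\Delta$ by this factor is thus a Bayesian update. The next lemma is the textbook rule for a product of Gaussians~\citep[App.~A.2]{rasmussen2006}, read in this way.

\begin{lemma}\label{lem:bayes}
Let $X\sim\mathcal N({\bf m},\delta^2I_H)$ with any ${\bf m}\in\mathbb R^H$ and $\delta\geq0$. Let $\sigma\geq0$ and $s=1+\sigma^2\delta^2$. For every continuous $F$ of at most polynomial growth,
\begin{equation*}
	\EX\big[e^{-\sigma^2|X|^2/2}F(X)\big]=s^{-H/2}e^{-\sigma^2|{\bf m}|^2/(2s)}\,\EX F(X')\:,\qquad
	X'\sim\mathcal N\Big(\frac{\bf m}{s},\frac{\delta^2}{s}I_H\Big)\:.
\end{equation*}
\end{lemma}
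\begin{proof}
The case $\delta=0$ is trivial. Otherwise let $Y=\sigma X+\epsilon$ with an independent $\epsilon\sim\mathcal N(0,I_H)$. Then $Y\sim\mathcal N(\sigma{\bf m},sI_H)$ and $\Cov(X,Y)=\sigma\delta^2I_H$. Since $1-\sigma^2\delta^2/s=1/s$, Eq.~(\ref{eq:cond}) says that $X$ given $Y=0$ has the law of $X'$. Bayes' rule is here an identity between continuous densities, and at $Y=0$ it reads
\begin{equation*}
	\underbrace{(2\pi)^{-H/2}e^{-\sigma^2|{\bf t}|^2/2}}_{\text{likelihood}}\ p_X({\bf t})
	=\underbrace{(2\pi s)^{-H/2}e^{-\sigma^2|{\bf m}|^2/(2s)}}_{\text{evidence}}\ p_{X'}({\bf t})\:.
\end{equation*}
Multiply by $(2\pi)^{H/2}F({\bf t})$ and integrate.
\end{proof}

\subsection{Deep trig net covariance}

We can now prove the result of \citet{lu2022} for all the priors together.

\begin{theorem}\label{thm:main}
For almost every realization of the features, the covariance of the network in Eq.~(\ref{eq:net}) satisfies
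$\EX_{\bf W}[f({\bf x})f({\bf y})]\to k_{\rm DGP}({\bf x,y})$ as $\min(n_1,n_2)\to\infty$. With ${\bf m},\delta$ from Eq.~(\ref{eq:increment}) and $s_a=1+\sigma_a^2\delta^2$,
\begin{equation}
	k_{\rm DGP}({\bf x,y})=\sum_a\frac{\pi_a}{s_a^{H/2}}
	\exp\Big[-\frac{\sigma_a^2|{\bf m}|^2+\delta^2|\mu_a|^2}{2s_a}\Big]
	\cos\Big[\frac{\mu_a\cdot{\bf m}}{s_a}\Big]\:.\label{eq:main}
\end{equation}
\end{theorem}
\begin{proof}
Let $\xi\sim\mathcal N(0,I_H)$ and $g(\omega)=\EX_\xi\cos[\omega\cdot({\bf m}+\delta\xi)]$, and define $\hat g$ in the same way from $\hat{\bf m},\hat\delta$. Averaging over ${\bf w}_2$ with Eq.~(\ref{eq:gram}), and then over ${\bf W}_1$ with Lemma~\ref{lem:inner}, gives
\begin{equation*}
	\EX_{\bf W}[f({\bf x})f({\bf y})]=\frac1{n_2}\sum_{j=1}^{n_2}\hat g(\omega_j)\:.
\end{equation*}
The cosine is $1$-Lipschitz and $\EX_\xi|\omega\cdot\xi|\leq|\omega|$, so
\begin{equation}
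	|\hat g(\omega)-g(\omega)|\leq|\omega|\,\big(|\hat{\bf m}-{\bf m}|+|\hat\delta-\delta|\big)\:.\label{eq:lip}
\end{equation}
The bracket tends to zero, and the averages of $|\omega_j|$ are bounded by the strong law. We may therefore replace $\hat g$ by $g$. By the strong law again, the limit is $\EX g(\omega)=\EX\cos(\omega\cdot\Delta)=\EX\kappa(\Delta)=k_{\rm DGP}({\bf x,y})$, where $\omega\sim p$ is independent of $\Delta$.

For the closed form, apply Lemma~\ref{lem:bayes} to the $a$th term of Eq.~(\ref{eq:sm}), with $X=\Delta$, $\sigma=\sigma_a$ and $F({\bf t})=\cos(\mu_a\cdot{\bf t})$. By Eq.~(\ref{eq:char}), $\EX F(X')=e^{-\delta^2|\mu_a|^2/(2s_a)}\cos(\mu_a\cdot{\bf m}/s_a)$, which gives Eq.~(\ref{eq:main}).
\end{proof}

\begin{remark}
The three covariance statements of \citet[Lemmas~4--6]{lu2022} follow by substitution.

(i) For independent weights and SE kernels, take $M=0$ and $p=\mathcal N(0,I_H)$. Then
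\begin{equation*}
	k_{\rm DGP}({\bf x,y})=\big\{1+2[1-k_{\rm SE}({\bf x,y})]\big\}^{-H/2}\:.
\end{equation*}

(ii) With a latent support and the same $p$,
\begin{equation*}
	k_{\rm DGP}({\bf x,y})=\prod_{i=1}^H\frac{e^{-m_i^2/[2(1+\delta^2)]}}{\sqrt{1+\delta^2}}\:.
\end{equation*}
In terms of the conditional mean $\mu_*$ and covariance $\Sigma_*$ of the latent GP, $m_i=\mu_{*,i}({\bf x})-\mu_{*,i}({\bf y})$ and $\delta^2=\Sigma_*({\bf x,x})+\Sigma_*({\bf y,y})-2\Sigma_*({\bf x,y})$.

(iii) Their formula for mixed spectrum features is Eq.~(\ref{eq:main}) with $H=1$.
\end{remark}

The proof also explains these formulas. In (i) and (ii), $k_{\rm DGP}$ is $(2\pi)^{H/2}$ times the density of $\Delta+\epsilon$ at the origin. The quantity $1+2[1-k_{\rm SE}]$ is the noise variance plus the variance of the increment, and the power $-H/2$ is the normalization of a Gaussian density on $\mathbb R^H$.

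\section{Neural tangent kernel for the deep network}\label{sec:ntk}

Following \citet{lu2022}, consider the tangent kernel~\citep{jacot2018} with respect to the weights $\theta=({\bf W}_1,{\bf w}_2)$, averaged over their initial distribution. It follows from Lemma~\ref{lem:bayes} with the roles of the increment and the outer feature exchanged.

\begin{lemma}
Let $M=0$ and $p=\mathcal N(0,I_H)$. For almost every realization of the features, as $\min(n_1,n_2)\to\infty$,
\begin{equation*}
	\EX_{\bf W}\big[\nabla_\theta f({\bf x})\cdot\nabla_\theta f({\bf y})\big]\to
	k_{\rm NTK}=k_{\rm DGP}+H\,k_{\rm SE}\,k_{\rm DGP}^{1+2/H}\:,
\end{equation*}
with all kernels evaluated at $({\bf x,y})$.
\end{lemma}
\begin{proof}
Write $q({\bf t})={\bf w}_2\Phi(\Omega_2{\bf t})$. The gradients of $f({\bf x})$ in ${\bf w}_2$ and ${\bf W}_1$ are $\Phi(\Omega_2{\bf h(x)})^T$ and $\nabla q({\bf h(x)})\Phi(\Omega_1{\bf x})^T$. The covariance of $q$ is given by Eq.~(\ref{eq:gram}), and applying $\nabla_{\bf t}\cdot\nabla_{{\bf t}'}$ multiplies its $j$th term by $|\omega_j|^2$. Hence
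\begin{equation*}
	\EX_{\bf W}\big[\nabla_\theta f({\bf x})\cdot\nabla_\theta f({\bf y})\big]
	=\frac1{n_2}\sum_{j=1}^{n_2}\big[1+\hat k({\bf x,y})|\omega_j|^2\big]\hat g(\omega_j)\:.
\end{equation*}
Since $\hat k\to k_{\rm SE}$ and $\EX|\omega|^3<\infty$, Eq.~(\ref{eq:lip}) and the strong law give the limit $k_{\rm DGP}+k_{\rm SE}\EX[|\omega|^2g(\omega)]$. Here $g(\omega)=e^{-\delta^2|\omega|^2/2}$ by Eq.~(\ref{eq:char}). Apply Lemma~\ref{lem:bayes} to $X=\omega\sim\mathcal N(0,I_H)$, with $\delta$ in the role of $\sigma$ and $F({\bf t})=|{\bf t}|^2$. The prefactor is $(1+\delta^2)^{-H/2}=k_{\rm DGP}$, and $\EX|X'|^2=H/(1+\delta^2)=Hk_{\rm DGP}^{2/H}$.
\end{proof}

For $H=1$ this is the kernel $k_{\rm DGP}+k_{\rm SE}k_{\rm DGP}^3$ of \citet[Lemma~7]{lu2022}, whose derivation uses a single latent coordinate. That expression is specific to $H=1$, since $k_{\rm NTK}({\bf x,x})=1+H$. We make no claim about training: with a finite bottleneck the unaveraged tangent kernel is in general random and changes over time~\citep{littwin2021}.

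\section{Related work}\label{sec:related}

The formulas in Theorem~\ref{thm:main} are due to \citet{lu2020} and \citet{lu2021,lu2022}, apart from the routine extension of the mixture case to $H>1$. The first two papers integrate a matrix quadratic form against the bivariate law of the latent values. \citet{lu2023} shortened this by splitting the two values into their sum and difference. \citet[App.~G]{pleiss2021} work directly with the Gaussian increment and recognize a normalizing constant. \citet{tong2021} apply the chi-squared moment generating function to its squared length, and use the noncentral version for nonzero means and, with an imaginary shift, for the spectral mixture kernel. These increment calculations take the latent layer to be the limiting GP. The convergence in distribution of wide bottlenecked networks to DGPs was studied by \citet{agrawal2020}.

In weight space, the argument closest to ours is the finite-width discussion in \citet[Sec.~6]{lu2022}. For independent centered weights it averages over ${\bf W}_1$ with the characteristic function, and recovers $k_{\rm DGP}$ as the limiting mean over the features. In that special case the known evaluations already reduce to a single Gaussian integral, and replacing it by an addition of variances is a small saving. The larger saving is in the full statement. The latent support, which took the longest calculation in \citet{lu2022}, now changes only the values of ${\bf m}$ and $\delta$. The mixture, whose final integral is left to the reader there, changes only the arguments of Lemma~\ref{lem:bayes}. The single bound in Eq.~(\ref{eq:lip}) handles both widths for fixed features in every case.

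The tools are standard. Lemma~\ref{lem:inner} combines the random features of \citet{rahimi2007} with the agreement of the weight space and function space views of regression~\citep[Ch.~2]{rasmussen2006}, which \citet{lu2022} also recall for shallow networks. Averaging an SE kernel by treating it as a Gaussian density is familiar from GP prediction with uncertain inputs~\citep{girard2004} and from Bayesian quadrature~\citep[App.~C]{briol2015}.

\section{Conclusion}\label{sec:conclusion}

The covariance of a two-layer trigonometric network depends on its inner layer only through one Gaussian increment. The law of large numbers carries this increment and the outer features to their DGP counterparts, and one Bayesian update gives the closed form for independent weights, latent supports and mixed spectrum features alike. The same update gives the mean tangent kernel at initialization. With three or more layers the last latent increment is in general a mixture of Gaussians, and the argument does not give a closed form there.

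\end{document}
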